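\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\hat h}
\newcommand{\hx}{\hat x}

\begin{document}

\title{A Short Proof for Nonconvex Demixing\\ from Bilinear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind demixing asks for $s$ pairs of vectors in $\C^K$, given $m$ noisy sums of bilinear measurements. A theorem of Dong and Shi states that spectrally initialized Wirtinger flow, without regularization, converges linearly and stays incoherent with the design. The existing analysis runs $m$ leave-one-out copies of the algorithm, aligns them at every step, and repeats this work for the initialization. We give a short, self-contained proof with no auxiliary sequences, no Hessian and no singular vector perturbation theory. The induction carries one property: the iterate is an incoherent Lipschitz function of the data. Gaussian concentration then makes the gradient error incoherent, and a contraction passes the property to the next iterate. The same induction, started at the ground truth, handles the spectral initialization. The proof also lowers the factor $\log^8m$ in the sample size to $\log^4m$ and allows a constant step size.
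\end{abstract}

\section{Introduction}

In blind demixing, a receiver observes the superposition of several signals, each convolved with its own unknown channel, and must recover all signals and all channels. The case of one source is blind deconvolution. When the unknowns lie in known subspaces, the problem becomes a system of bilinear equations in the frequency domain.

Lifting turns this system into a semidefinite program. Guarantees were proved in \cite{ARR} for one source and in \cite{LS1,JKS} for several. Gradient methods on the factors are much cheaper, but the loss is well conditioned only at points that are incoherent with the design vectors. Incoherence can be imposed by a penalty \cite{LLSW,LS2} or by a constraint \cite{PE}. Both change the algorithm.

Ma, Wang, Chi and Chen \cite{MWCC} showed that plain Wirtinger flow \cite{CLS} stays incoherent by itself in noiseless blind deconvolution. Dong and Shi \cite[Theorem 1]{DS} extended this result to several sources and Gaussian noise, and their theorem is our subject. Later work treats random initialization \cite{DS2}, and a ridge-regularized, rebalanced iteration for one noisy source \cite{CFWY}. The proof in \cite{DS} relies throughout on the lemmas and the Appendix C of \cite{MWCC}, and we know of no shorter one. It establishes restricted strong convexity along aligned directions, builds one auxiliary trajectory for each measurement, and tracks the alignments among all trajectories. Incoherence with the Fourier vectors needs a further decomposition of the gradient. A separate leave-one-out analysis, based on Wedin's theorem, treats the initialization.

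This paper proves the whole theorem from standard concentration inequalities. Three changes shorten the argument. First, a linear normalization removes the scaling ambiguity, so that a gradient step is an ordinary contraction and no alignment is tracked. Second, we view the iterate as a function of the data and show that the contraction keeps this function Lipschitz. Both incoherence conditions follow from that fact in one lemma. Third, the spectral initialization is a fixed point of the same iteration with one term switched off, so it needs no estimates of its own.

Several ingredients are borrowed. The region of incoherence and contraction comes from \cite{MWCC}. We keep the basic idea of the leave-one-out method \cite{MWCC,ZB}, namely that one measurement has little influence on the iterate, although we construct no auxiliary sequence. Ending the union bound after polynomially many steps by means of geometric convergence follows Zhong and Boumal \cite{ZB}. Power iterations have been used to understand spectral estimators in \cite{ZB,AFWZ,LW}. Linear normalizations are a known tool in bilinear problems; see \cite{PE} and the references there. Our bound on a mean by resampling one measurement is the stability argument of Bousquet and Elisseeff \cite{BE}. Extending a Lipschitz function from a good event \cite{McS} is a standard device, and concentration of gradient iterates is studied for other models in \cite{Han}.

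\subsubsection*{Notations}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector or of a tuple of vectors or matrices, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. Adjoints of real-linear maps refer to the real part of the usual inner product. A standard complex Gaussian vector has independent $\mathcal N(0,\frac12)+\mathrm{i}\,\mathcal N(0,\frac12)$ entries. We fix an exponent $\gamma\ge 9$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\gamma$. Finally, $m\ge2$ and $\ell=\log m$.

\section{Problem Formulation}

We use the model of \cite{DS}. The unknowns are $h_i^\natural,x_i^\natural\in\C^K$ for $1\le i\le s$, and the observations are
\begin{equation}
y_j=\sum_{i=1}^s b_j^*h_i^\natural x_i^{\natural*}a_{ij}+e_j,\qquad e_j=\frac{\sigma d_0}{\sqrt m}\,w_j,\qquad 1\le j\le m,
\end{equation}
where $d_0^2=\sum_i\|h_i^\natural\|_2^2\|x_i^\natural\|_2^2$. The $a_{ij}\in\C^K$ and $w_j\in\C$ are independent standard complex Gaussians. We call $\omega_j=(a_{1j},\dots,a_{sj},w_j)$ the $j$th \emph{sample} and $\omega=(\omega_1,\dots,\omega_m)$ the \emph{data}. The matrix $B$ with rows $b_j^*$ consists of the first $K$ columns of the unitary $m\times m$ DFT matrix. Thus $B^*B=I$ and $\|b_j\|_2^2=K/m$.

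Let $A_i$ be the matrix with rows $a_{ij}^*$. For a tuple $X=(X_i)_i$ of $K\times K$ matrices and for $r\in\C^m$, put
\[
(\cM X)_j=\sum_i b_j^*X_ia_{ij},\qquad \cA_i(r)=\sum_j r_jb_ja_{ij}^*=B^*\diag(r)A_i .
\]
Then $\cM^*r=(\cA_i(r))_i$ and $\E\,\cM^*\cM=I$. The loss at $z=(h_i,x_i)_i$ is $f(z)=\|y-\cM(h_ix_i^*)_i\|_2^2$. It is unchanged by the rescalings $(h_i,x_i)\mapsto(h_i/\overline\alpha,\alpha x_i)$, so the error is measured by
\begin{equation}\label{eq:dist}
\dist^2(z,z^\natural)=\sum_{i=1}^s\ \min_{\alpha\ne0}\frac{\|h_i/\overline\alpha-h_i^\natural\|_2^2+\|\alpha x_i-x_i^\natural\|_2^2}{\|h_i^\natural\|_2^2+\|x_i^\natural\|_2^2}.
\end{equation}

\section{Main Results}

\subsection{Wirtinger Flow Algorithm}

The algorithm is Algorithm 1 of \cite{DS}. Let $M_i=\cA_i(y)$. The initial vectors $h_i^0$ and $x_i^0$ are the leading left and right singular vectors of $M_i$, each multiplied by $\sqrt{\sigma_1(M_i)}$. With the residual $r^t=y-\cM(h_i^tx_i^{t*})_i$, the Wirtinger gradients of $f$ are $-\cA_i(r^t)x_i^t$ and $-\cA_i(r^t)^*h_i^t$. The update with step size $\eta$ is
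\begin{equation}\label{eq:WF}
h_i^{t+1}=h_i^t+\eta\,\frac{\cA_i(r^t)x_i^t}{\|x_i^t\|_2^2},\qquad
x_i^{t+1}=x_i^t+\eta\,\frac{\cA_i(r^t)^*h_i^t}{\|h_i^t\|_2^2}.
\end{equation}
We write $\alpha_i^t$ for a minimizer in the $i$th term of \eqref{eq:dist} at $z=z^t$.

\subsection{Theoretical Results}

\begin{definition}[Incoherence]
The incoherence parameter is $\mu=\sqrt m\,\max_i\|Bh_i^\natural\|_\infty/\|h_i^\natural\|_2$. Since $B^*B=I$, we have $\mu\ge1$.
\end{definition}

As in \cite{DS}, we normalize so that $\|h_i^\natural\|_2=\|x_i^\natural\|_2$ and $\max_i\|x_i^\natural\|_2=1$, and we let $\kappa=1/\min_i\|x_i^\natural\|_2$. Put
\[
\nu=\max_i\|\cA_i(e)\|,\qquad \eps=s\kappa^2\sqrt{\frac{(\mu^2+\sigma^2)K\log^2m}{m}} .
\]

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\gamma$, with the following property. Suppose that $m\ge C(\mu^2+\sigma^2)s^2\kappa^4K\log^4m$ and $1/m\le\eta\le1/2$. Then, with probability at least $1-m^{-\gamma}$, we have $\nu\lesssim\sigma\sqrt{sK\log m/m}$ and, for all $t\ge0$,
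\begin{subequations}
\begin{align}
\dist(z^t,z^\natural)&\le(1-\eta/2)^t\eps+4\sqrt s\,\kappa^2\nu,\label{eq:Ta}\\
\max_{i,j}\ |a_{ij}^*(\alpha_i^tx_i^t-x_i^\natural)|\,/\,\|x_i^\natural\|_2&\le 2\eps\log m/\sqrt s,\label{eq:Tb}\\
\max_{i,j}\ |b_j^*h_i^t/\overline{\alpha_i^t}|\,/\,\|h_i^\natural\|_2&\le3\mu/\sqrt m.\label{eq:Tc}
\end{align}
\end{subequations}
\end{theorem}

This contains the theorem of Dong and Shi.

\begin{corollary}[{\cite[Theorem 1]{DS}}]\label{cor:DS}
Let $\eta\asymp s^{-1}$ with $\eta\le1/2$, and let $m\ge C(\mu^2+\sigma^2)s^2\kappa^4K\log^8m$ with $C$ sufficiently large. With probability at least $1-m^{-\gamma}$, for all $t\ge0$,
\[
\dist(z^t,z^\natural)\le\Big(1-\frac{\eta}{16\kappa}\Big)^t\Big(\frac1{\log^2m}-\frac{48\sqrt s\kappa^2}{\eta}\,\nu\Big)+\frac{48\sqrt s\kappa^2}{\eta}\,\nu ,
\]
and the left sides of \eqref{eq:Tb} and \eqref{eq:Tc} are at most $1/(\sqrt s\log^{3/2}m)$ and $\mu\log^2m/\sqrt m$, respectively. Moreover $\nu\lesssim\sigma\sqrt{sK\log^2m/m}$.
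\end{corollary}

\begin{proof}
Here $m$ is large, $\eta\ge1/m$ and $\eps\le\ell^{-3}$, so only the first bound needs an argument. Let $\rho=1-\eta/(16\kappa)\ge1-\eta/2$ and $N=4\sqrt s\kappa^2\nu$. Then $N\lesssim\eps/\sqrt\ell$, so $\eps+N\le\ell^{-2}$. The right side of \eqref{eq:Ta} is therefore at most
$\rho^t(\eps+N)+(1-\rho^t)N\le\rho^t\ell^{-2}+(1-\rho^t)\,12N/\eta$.
\end{proof}

The condition $\eta\asymp s^{-1}$ in \cite{DS} leaves its constants unspecified. Some numerical cap such as $\eta\le1/2$ is needed, because the linearized population iteration has the eigenvalue $1-2\eta$ (Appendix \ref{app:step}). The extra failure probability $c_1me^{-c_2K}$ allowed in \cite{DS} does not arise.

\section{Trajectory Analysis for Blind Demixing}

The proof of Theorem \ref{thm:main} has three steps.
\begin{itemize}
\item \textbf{Local geometry.} An update is a deterministic contraction driven by a fluctuation term (Lemma \ref{lem:step}). In the region of incoherence and contraction, the fluctuation depends weakly on the iterate and on the data (Lemma \ref{lem:fluct}).
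\item \textbf{Iterates.} If the iterate depends stably on the data, then the fluctuation is incoherent (Lemma \ref{lem:incoh}). The next iterate is therefore in the region and is again stable (Lemma \ref{lem:iter}).
\item \textbf{Initial point.} The same lemmas apply to a damped power iteration that leads from the ground truth to the spectral initialization (Lemma \ref{lem:init}).
\end{itemize}

We use three scales:
\[
L=\sqrt{(\mu^2+\sigma^2)s\ell/m},\qquad \delta=L\sqrt{K\ell},\qquad \varrho=\mu\sqrt{sK\ell/m}.
\]
Up to constants, they will bound one entry of the residual, the error in one matrix $h_ix_i^*$, and one row of the Jacobian. They satisfy
\begin{equation}\label{eq:scales}
m^{-1/2}\le\varrho\le\delta/\sqrt\ell,\qquad \kappa^2\delta=\eps/\sqrt s,\qquad \eps\ell\le C^{-1/2}.
\end{equation}
The last inequality is the sample size hypothesis. By taking $C$ large, we make $\eps\ell$ and $1/\ell$ smaller than any given constant that depends only on $\gamma$. We use this and \eqref{eq:scales} without further comment.

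\subsection{Local Geometry in the Region of Incoherence and Contraction}

Write $h_i^\natural=\sqrt{\lambda_i}\,p_i$ and $x_i^\natural=\sqrt{\lambda_i}\,q_i$ with unit vectors $p_i,q_i$, so that $\kappa^{-2}\le\lambda_i\le1$. Let $Z_i^\natural=\lambda_ip_iq_i^*$ and $Q_i=I-q_iq_i^*$. A rank-one matrix $Z_i$ with $Z_iq_i\neq0$ has a unique representation
\begin{equation}\label{eq:chart}
Z_i=\lambda_i\hh_i\hx_i^*,\qquad \hh_i=p_i+u_i,\qquad \hx_i=q_i+v_i,\qquad q_i^*v_i=0 .
\end{equation}
We use $\zeta=(u,v)$, with blocks $\zeta_i=(u_i,v_i)$, as coordinates for $Z=(Z_i)_i$. They range over the subspace $\cV\subset\C^{2sK}$ on which all $q_i^*v_i$ vanish. The ground truth is $\zeta=0$.

For a switch $\theta\in\{0,1\}$, define
\begin{equation}\label{eq:g}
D=Z^\natural-\theta Z,\qquad r=\cM D+e,\qquad E=\cM^*r-D,\qquad
g_i=(\phi_i,\psi_i)=\lambda_i^{-1}(E_i\hx_i,\ E_i^*\hh_i).
\end{equation}
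We call $g=g(\zeta,\omega)$ the \emph{fluctuation}. It has mean zero for each fixed $\zeta$.

When $\theta=1$, the vector $r$ is the residual and $\cA_i(r)=\lambda_i(p_iq_i^*-\hh_i\hx_i^*)+E_i$. The update \eqref{eq:WF} commutes with rescaling, so we may apply it to $\sqrt{\lambda_i}(\hh_i,\hx_i)$. It sends $Z_i$ to $\lambda_i\hh_i^+(\hx_i^+)^*$, where
\begin{equation}\label{eq:plus}
\hh_i^+=(1-\eta)\hh_i+\eta\,\frac{p_i+\phi_i}{\|\hx_i\|_2^2},\qquad
\hx_i^+=(1-\eta)\hx_i+\eta\,\frac{q_ip_i^*\hh_i+\psi_i}{\|\hh_i\|_2^2}.
\end{equation}
With $c_i=q_i^*\hx_i^+$, the new coordinates are
$\Phi(\zeta,g)_i=(\overline{c_i}\,\hh_i^+-p_i,\ \hx_i^+/c_i-q_i)$.
The map $\Phi$ does not involve the data. Wirtinger flow is thus the case $\theta=1$ of the iteration
\begin{equation}\label{eq:iter}
\zeta^{t+1}=\Phi\big(\zeta^t,\,g(\zeta^t,\omega)\big).
\end{equation}
When $\theta=0$, we have $E_i=M_i-Z_i^\natural$, and the numerators in \eqref{eq:plus} are $M_i\hx_i/\lambda_i$ and $M_i^*\hh_i/\lambda_i$. Then \eqref{eq:iter} is a damped power iteration for the matrices $M_i$. Lemmas \ref{lem:step}--\ref{lem:iter} hold for both values of $\theta$.

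We need two norms on $\C^{2sK}$, one for contraction and one for incoherence:
\begin{align}
\|\zeta\|_\lambda&=\Big(\sum_i\lambda_i^2\|\zeta_i\|_2^2\Big)^{1/2},\notag\\
\|\zeta\|_\omega&=\max\Big\{\frac1\delta\max_i\lambda_i\|\zeta_i\|_2,\ \ \frac{\sqrt s}{\eps\ell}\max_i\|A_iQ_iv_i\|_\infty,\ \ \frac{\sqrt m}{\mu}\Big(\sum_i\|Bu_i\|_\infty^2\Big)^{1/2}\Big\}.\label{eq:norm}
\end{align}
The \emph{region of incoherence and contraction} is the ball $\cR(\omega)=\{\zeta\in\cV:\|\zeta\|_\omega\le1\}$. Its points satisfy $\|\zeta_i\|_2\le\eps/\sqrt s$ and $\|\zeta\|_\lambda\le\sqrt s\,\delta$.

\begin{lemma}[One step]\label{lem:step}
We have $\Phi(0,0)=0$. If $\zeta,\zeta'\in\cV$ and all blocks of $\zeta,\zeta',g,g'$ have Euclidean norm at most $\eps$, then
\begin{equation}\label{eq:PhiLip}
\|\Phi(\zeta,g)-\Phi(\zeta',g')\|_\lambda\le(1-\tfrac34\eta)\|\zeta-\zeta'\|_\lambda+2\eta\|g-g'\|_\lambda .
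\end{equation}
If $\zeta\in\cR(\omega)$ and $\|g\|_\omega\le1/8$, then $\Phi(\zeta,g)\in\cR(\omega)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:step}.
\end{proof}

To compare two data sets, put
\[
\dd(\omega,\omega')=\begin{cases}L\min\{\|\omega-\omega'\|_2,\ \varrho\}&\text{if $\omega$ and $\omega'$ differ in at most one sample,}\\ L\|\omega-\omega'\|_2&\text{otherwise.}\end{cases}
\]

\begin{lemma}[The fluctuation]\label{lem:fluct}
There are an event $\Omega$ with $\PP(\Omega^c)\le m^{-\gamma-1}$ and a constant $C_\star\lesssim1$ such that, for all $\omega,\omega'\in\Omega$, $\zeta\in\cR(\omega)$ and $\zeta'\in\cR(\omega')$,
\begin{align}
\max_i\lambda_i\|g_i(\zeta,\omega)\|_2&\le\delta/16,\label{eq:gsize}\\
\|g(\zeta,\omega)-g(\zeta',\omega')\|_\lambda&\le\tfrac18\|\zeta-\zeta'\|_\lambda+C_\star\dd(\omega,\omega').\label{eq:gLip}
\end{align}
On $\Omega$ we also have $\|a_{ij}\|_2\lesssim\sqrt{K\ell}$ for all $i,j$.
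\end{lemma}
\begin{proof}
See Appendix \ref{app:fluct}.
\end{proof}

In the setting of Lemma \ref{lem:fluct}, let $\zeta^+$ and $\zeta'^+$ be the successors of $\zeta$ and $\zeta'$ under \eqref{eq:iter}, with data $\omega$ and $\omega'$. Since \eqref{eq:gsize} gives $\|g_i\|_2\le\eps$, we may combine \eqref{eq:PhiLip} and \eqref{eq:gLip}:
\begin{equation}\label{eq:contract}
\|\zeta^+-\zeta'^+\|_\lambda\le(1-\eta/2)\|\zeta-\zeta'\|_\lambda+2\eta C_\star\dd(\omega,\omega').
\end{equation}

\subsection{Keeping the Iterates in the Region of Incoherence and Contraction}

The following property is the induction hypothesis.

\begin{definition}[Stability]
A map $\omega\mapsto\zeta(\omega)$ is \emph{stable} on an event $G\subset\Omega$ if, for all $\omega,\omega'\in G$,
\begin{equation}\label{eq:stable}
\zeta(\omega)\in\cR(\omega)\qquad\text{and}\qquad\|\zeta(\omega)-\zeta(\omega')\|_\lambda\le4C_\star\dd(\omega,\omega').
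\end{equation}
\end{definition}

By \eqref{eq:contract}, the successor of a stable map satisfies the second condition. By Lemma \ref{lem:step}, it satisfies the first wherever $\|g\|_\omega\le1/8$. The next lemma supplies this bound.

\begin{lemma}[Stability implies incoherence]\label{lem:incoh}
Let $\zeta$ be stable on $G$, where $\PP(G^c)\le m^{-\gamma}$. Then $\|g(\zeta(\omega),\omega)\|_\omega\le1/16$ for all $\omega\in G$ outside an event of probability at most $m^{-\gamma-3}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:incoh}.
\end{proof}

\begin{remark}
The vector $\psi_i$ hardly moves when the $j$th sample varies, so $a_{ij}^*Q_i\psi_i$ is close to a Gaussian variable. The scalar $b_l^*\phi_i$ is a Lipschitz function of Gaussian data, so it is close to its mean. That mean is small, again because each sample has little influence on $\zeta$.
\end{remark}

\begin{lemma}[All iterates are stable]\label{lem:iter}
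Let $\zeta^0$ be stable on $G$, where $\PP(G^c)\le3m^{-\gamma-1}$. There is an event $G'\subset G$ with $\PP(G\setminus G')\le2m^{-\gamma-1}$ on which all iterates \eqref{eq:iter} are stable and converge to a stable fixed point of \eqref{eq:iter}.
\end{lemma}

\begin{proof}
Write $g^t=g(\zeta^t,\omega)$ and $t_0=m^2$. For $t=0,\dots,t_0$ in turn, apply Lemma \ref{lem:incoh} to $\zeta^t$ and discard the exceptional event. On what remains, $\zeta^{t+1}$ is stable. The total probability discarded is at most $2m^{-\gamma-1}$, so the hypothesis of Lemma \ref{lem:incoh} holds at every step. Let $G'$ be the final event.

Later steps need no further exceptions. Let $t>t_0$, and suppose that $\zeta^0,\dots,\zeta^t$ are stable on $G'$. We have $\|\zeta^1-\zeta^0\|_\lambda\le1$, so \eqref{eq:contract} with $\omega'=\omega$ gives $\|\zeta^{k+1}-\zeta^k\|_\lambda\le(1-\eta/2)^k$ for $k\le t$. By \eqref{eq:gLip} and $\eta\ge1/m$,
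\[
\|g^t-g^{t_0}\|_\lambda\le\|\zeta^t-\zeta^{t_0}\|_\lambda\le2m\exp(-m/2).
\]
The bounds on $\|a_{ij}\|_2$ and $\|b_j\|_2$ show that $\|\cdot\|_\omega\lesssim\sqrt m\,\|\cdot\|_\lambda$ on $\Omega$. Since $\|g^{t_0}\|_\omega\le1/16$, we get $\|g^t\|_\omega\le1/8$, and $\zeta^{t+1}$ is stable on $G'$.

The increments are summable, so the iterates converge. The limit is a fixed point by continuity, and both conditions in \eqref{eq:stable} pass to the limit.
\end{proof}

\subsection{Placing the Initial Point in the Region of Incoherence and Contraction}

\begin{lemma}\label{lem:init}
The coordinates \eqref{eq:chart} of the spectral initialization are stable on an event $G$ with $\PP(G^c)\le3m^{-\gamma-1}$.
\end{lemma}

\begin{proof}
The constant map $0$ is stable on $\Omega$. Lemma \ref{lem:iter} with $\theta=0$ gives a stable fixed point $\zeta$ on an event $G$ of the required probability. We show that it is the spectral initialization.

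Fix a source and drop its index. At a fixed point, $\hh^+=\hh/\overline c$ and $\hx^+=c\hx$. Put $\tau=\hh^*M\hx/(\lambda\|\hh\|_2^2\|\hx\|_2^2)$. Taking inner products in \eqref{eq:plus} with $\hh$ and $\hx$ gives
\[
1/\overline c=1-\eta+\eta\tau,\qquad c=1-\eta+\eta\overline\tau .
\]
Hence $c^2=1$. Since $c=1+O(\eps)$ by \eqref{eq:plus} and \eqref{eq:gsize}, we have $c=1$. Therefore $M\hx=\lambda\|\hx\|_2^2\hh$ and $M^*\hh=\lambda\|\hh\|_2^2\hx$. So the normalized vectors $\hh,\hx$ form a singular pair of $M$, with singular value $\lambda\|\hh\|_2\|\hx\|_2>\lambda/2$. As $Z^\natural$ has rank one, $\sigma_2(M)\le\|M-Z^\natural\|<\lambda/2$ by \eqref{G2} in Appendix \ref{app:tech}. The pair is thus the leading one, and $h^0x^{0*}=\lambda\hh\hx^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:iter} with $\theta=1$ to the map in Lemma \ref{lem:init}. With probability at least $1-5m^{-\gamma-1}\ge1-m^{-\gamma}$, we have $\omega\in\Omega$, and the coordinates $\zeta^t$ of every Wirtinger flow iterate lie in $\cR(\omega)$. The bound on $\nu$ is part of \eqref{G2}.

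At $\zeta=0$ we have $E_i=\cA_i(e)$, so $\|g(0,\omega)\|_\lambda\le\sqrt{2s}\,\nu$. By \eqref{eq:gLip}, $\|g(\zeta^t,\omega)\|_\lambda\le\frac18\|\zeta^t\|_\lambda+\sqrt{2s}\,\nu$. Comparing with $\Phi(0,0)=0$ in \eqref{eq:PhiLip} gives
\[
\|\zeta^{t+1}\|_\lambda\le(1-\eta/2)\|\zeta^t\|_\lambda+2\eta\sqrt{2s}\,\nu,\qquad\text{hence}\qquad
\|\zeta^t\|_\lambda\le(1-\eta/2)^t\sqrt s\,\delta+4\sqrt{2s}\,\nu .
\]
The pair $\sqrt{\lambda_i}(\hh_i,\hx_i)$ is a rescaling of $(h_i^t,x_i^t)$. Thus $\dist(z^t,z^\natural)\le\|\zeta^t\|_2/\sqrt2\le\kappa^2\|\zeta^t\|_\lambda/\sqrt2$, which proves \eqref{eq:Ta}.

The optimally aligned pair has the form $\sqrt{\lambda_i}(\hh_i/\overline\alpha,\alpha\hx_i)$. It does at least as well in \eqref{eq:dist} as the choice $\alpha=1$, so
\[
|\alpha-1|=|q_i^*(\alpha\hx_i-q_i)|\le\|\zeta_i^t\|_2\le\eps/\sqrt s .
\]
By \eqref{eq:norm} and \eqref{G1},
\[
|a_{ij}^*(\alpha\hx_i-q_i)|\le|\alpha||a_{ij}^*v_i|+|\alpha-1||a_{ij}^*q_i|\le\frac{2\eps\ell}{\sqrt s},\qquad
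\frac{|b_j^*\hh_i|}{|\alpha|}\le\frac{2\mu}{(1-\eps)\sqrt m}\le\frac{3\mu}{\sqrt m}.
\]
These are \eqref{eq:Tb} and \eqref{eq:Tc}.
\end{proof}

\begin{remark}
The argument in \cite{DS} takes the Hessian to be block diagonal across sources, reads a bound for each source off the bound for the total error, and uses $|e_j|\le\sigma^2/m$, which the Gaussian model does not provide. We use none of these steps. The coupling between sources is included in \eqref{eq:gLip}, and each source is controlled by \eqref{eq:gsize}. The noise is treated as part of the Gaussian data.
\end{remark}

\section{Conclusion}

We proved the convergence and incoherence of Wirtinger flow for noisy blind demixing by one induction, applied first to a power iteration and then to the algorithm. Contraction makes the iterate a stable function of the data, and stability keeps the iterate in the region where contraction holds. The sample size is still quadratic in $s$. Our argument does not reach the linear dependence anticipated in \cite{DS}.

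\appendices

\section{Technical Lemmas}\label{app:tech}

We call an event \emph{negligible} if its probability is at most $m^{-\gamma-6}$. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $F$ is a real $\beta$-Lipschitz function of a standard complex Gaussian vector, then $\PP(|F-\E F|>t)\le2\exp(-t^2/\beta^2)$ \cite[Theorem 5.6]{BLM}. In particular, a centered Gaussian vector $U$ satisfies $(\E\|U\|_2^n)^{1/n}\lesssim\sqrt n\,(\E\|U\|_2^2)^{1/2}$ for $n\ge1$.
\item[(F2)] A $K\times K$ standard complex Gaussian matrix has expected operator norm $O(\sqrt K)$. The unit ball of a real $n$-dimensional normed space has a $1/4$-net of at most $9^n$ points, by comparison of volumes \cite[Chapter 4]{Ver}.
\item[(F3)] Let $X_j$ be independent random matrices with both dimensions at most $m$, and let $n\ge2\log(4m)$. Then
\[
\Big(\E\Big\|\sum_j(X_j-\E X_j)\Big\|^n\Big)^{1/n}\lesssim\sqrt n\,\Big(\Big\|\sum_j\E X_jX_j^*\Big\|+\Big\|\sum_j\E X_j^*X_j\Big\|\Big)^{1/2}+n\big(\E\max_j\|X_j\|^n\big)^{1/n}.
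\]
This is the matrix moment inequality \cite[Theorem A.1]{CGT}, applied after symmetrization to the real symmetric dilations of the $X_j$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Let $\PP(G)\ge1/2$, and let $X:G\to\C$ be $\beta$-Lipschitz. Then $|X-\E[X\mid G]|\lesssim\beta\sqrt\ell$ on $G$, outside a negligible event.
\end{lemma}

\begin{proof}
Treating real and imaginary parts separately, we may assume that $X$ is real. The function $F(\omega)=\inf_{\omega'\in G}\{X(\omega')+\beta\|\omega-\omega'\|_2\}$ is a $\beta$-Lipschitz extension of $X$. Apply (F1), and note that $|\E[X\mid G]-\E F|\le2\E|F-\E F|\lesssim\beta$.
\end{proof}

The real-linear tangent map at $\zeta$ and its adjoint are
\[
T_\zeta(\tilde u,\tilde v)=(\tilde u_i\hx_i^*+\hh_i\tilde v_i^*)_i,\qquad T_\zeta^*X=(X_i\hx_i,\ X_i^*\hh_i)_i .
\]
Note that $\|T_0\|\le\sqrt2$. The next lemma defines the event $\Omega$. It concerns the data only.

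\begin{lemma}\label{lem:good}
On an event $\Omega$ with $\PP(\Omega^c)\le m^{-\gamma-1}$, the following hold for all $i$, all $r\in\C^m$ and all $u,v\in\C^{sK}$:
\begin{gather}
\|A_iq_i\|_\infty\lesssim\sqrt\ell,\qquad\|y\|_\infty+\|e\|_\infty\lesssim L,\tag{G1}\label{G1}\\
\|M_i-Z_i^\natural\|\lesssim\delta/\sqrt\ell,\qquad\|\cA_i(e)\|\lesssim\sigma\sqrt{sK\ell/m}\le\delta/\sqrt\ell,\tag{G2}\label{G2}\\
\|T_0^*(\cM^*\cM-I)T_0\|\lesssim\varrho,\tag{G3}\label{G3}\\
\|\diag(r)A_i\|\lesssim\sqrt\ell\,\|r\|_2+\sqrt{K\ell}\,\|r\|_\infty,\tag{G4}\label{G4}\\
\|\cM(u_kv_k^*)_k\|_2\lesssim\max_k\big(\|u_k\|_2+\sqrt{sK\ell}\,\|Bu_k\|_\infty\big)\,\|v\|_2 .\tag{G5}\label{G5}
\end{gather}
In particular, \eqref{G4} gives $\|a_{ij}\|_2\lesssim\sqrt{K\ell}$.
\end{lemma}

\begin{proof}
We discard $O(sm)$ negligible events.

\emph{(G1).} The variables $a_{ij}^*q_i$, $y_j$ and $e_j$ are centered Gaussians with variances at most $1$, $L^2/\ell$ and $\sigma^2s/m\le L^2/\ell$.

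\emph{(G2) and (G3).} Let $(U_j,V_j)$, $j\le m$, be independent pairs of centered Gaussian vectors of dimension at most $m$. The two members of a pair may be dependent. Suppose that $\E\|U_j\|_2^2\le\tau_U^2$ and $\|\sum_j\E U_jU_j^*\|\le\beta_U^2$, and likewise for $V$. Cauchy--Schwarz and the Gaussian moment bound give $\E\|V_j\|_2^2U_jU_j^*\preceq O(\tau_V^2)\,\E U_jU_j^*$, and the same with $U$ and $V$ exchanged. They also give $(\E\max_j\|U_jV_j^*\|^n)^{1/n}\lesssim m^{1/n}n\tau_U\tau_V$. By (F3) with $n=(\gamma+6)\ell$ and Markov's inequality, outside a negligible event,
\begin{equation}\label{eq:rankone}
\Big\|\sum_j(U_jV_j^*-\E U_jV_j^*)\Big\|\lesssim\sqrt\ell\,(\tau_U\beta_V+\tau_V\beta_U)+\ell^2\tau_U\tau_V .
\end{equation}

For (G2), take $V_j=a_{ij}$, so that $\tau_V=\sqrt K$ and $\beta_V=\sqrt m$. Take $U_j=y_jb_j$ with $\beta_U=L/\sqrt\ell$, or $U_j=e_jb_j$ with $\beta_U=\sigma\sqrt{s/m}$. The sums have means $Z_i^\natural$ and $0$, and in both cases $\tau_U=\beta_U\sqrt{K/m}$. Since $K\ell^3\le m$, the right side of \eqref{eq:rankone} is $O(\beta_U\sqrt{K\ell})$.

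For (G3), note that $T_0$ is complex-linear in $(\tilde u,\overline{\tilde v})$. In these variables $\cM T_0$ is a matrix with independent centered Gaussian rows $U_j^*$. They satisfy $\sum_j\E U_jU_j^*=T_0^*T_0$ and $\E\|U_j\|_2^2=\sum_i(K/m+K|b_j^*p_i|^2)\le2\varrho^2/\ell$. With $V_j=U_j$, the right side of \eqref{eq:rankone} is $O(\varrho+\ell\varrho^2)=O(\varrho)$.

\emph{(G4).} By (F1), (F2) and a union bound over at most $m^K$ choices of rows, every $K\times K$ submatrix of $A_i$ has norm $O(\sqrt{K\ell})$ outside a negligible event. So for every unit vector $x$, the $K$ largest numbers $|a_{ij}^*x|^2$ sum to $O(K\ell)$, and each of the others is $O(\ell)$. Split $\sum_j|r_j|^2|a_{ij}^*x|^2$ accordingly.

\emph{(G5).} The maximum on the right is a norm of $u$. Fix $u$ in its unit ball, and fix $v$ with $\|v\|_2\le1$. The entries of $\cM(u_kv_k^*)_k$ are independent centered Gaussians with variances $\sum_k|b_j^*u_k|^2\|v_k\|_2^2$. These are at most $1/(sK\ell)$ and sum to at most $1$. By (F1), the left side exceeds $1+t$ with probability at most $2\exp(-sK\ell t^2)$. Take a large constant $t$ and a union bound over $1/4$-nets of the two unit balls, which involves at most $9^{4sK}$ pairs. The norm of a real-bilinear map is at most twice its maximum over such nets.
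\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

The map $\Phi$ acts on each source separately, so we drop the index $i$. We have $c=1+\eta\chi$ with $\chi=(p^*\hh+q^*\psi)/\|\hh\|_2^2-1$. The components of $\Phi(\zeta,g)$ are
\begin{equation}\label{eq:uv}
u^+=\overline c\,\Big((1-\eta)u+\frac{\eta\phi}{\|\hx\|_2^2}\Big)+\eta\beta p,\qquad
v^+=\frac1c\Big((1-\eta)v+\frac{\eta Q\psi}{\|\hh\|_2^2}\Big),
\end{equation}
where $\beta=\overline\chi+\overline c\,(\|\hx\|_2^{-2}-1)$. Equivalently, $\Phi=\zeta+\eta\Psi$ with
\[
\Psi=\Big(\frac{p+\phi}{\|\hx\|_2^2}-\hh+\overline\chi\,\hh^+,\ \ \frac{Q\psi/\|\hh\|_2^2-(1+\chi)v}{1+\eta\chi}\Big).
\]
On the convex set $\|\zeta\|_2,\|g\|_2\le\eps$, this expression is built from a fixed number of sums, products and inner products of bounded quantities, and divisions by numbers near $1$. Its second derivative is therefore bounded by an absolute constant, uniformly in $K$ and $\eta$.

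At the origin $\Psi=0$. To first order, $\|\hx\|_2^2=1$ and $\chi=q^*\psi-u^*p$. Hence
\[
\Phi(\zeta,g)=\big((I-\eta I-\eta pp^*)u,\ (1-\eta)v\big)+\eta\,\big(\phi+p\,\psi^*q,\ Q\psi\big)+\eta\,\mathrm{Rem}(\zeta,g),
\]
where $\mathrm{Rem}$ is $O(\eps)$-Lipschitz. The first linear map is self-adjoint with eigenvalues in $\{1-\eta,1-2\eta\}$, so its norm is at most $1-\eta$. The second has norm at most $\sqrt2$. This proves \eqref{eq:PhiLip} for one block in the Euclidean norm. Minkowski's inequality gives the weighted form.

Now let $\zeta\in\cR(\omega)$ and $\|g\|_\omega\le1/8$. By the bound for one block, the first entry of \eqref{eq:norm} at $\Phi(\zeta,g)$ is at most $1-\frac34\eta+\frac14\eta$. In \eqref{eq:uv} we have $|\chi_i|+|\beta_i|\lesssim\eps/\sqrt s$. So the coefficients of $u_i$ and $v_i$ have modulus at most $1-\eta/2$, and those of $\phi_i$ and $Q_i\psi_i$ have modulus at most $2\eta$. Since $\|Bp_i\|_\infty\le\mu/\sqrt m$, the other two entries of \eqref{eq:norm} are at most $1-\frac12\eta+\frac14\eta+O(\eta\eps)\le1$. \hfill$\square$

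\section{Proof of Lemma \ref{lem:fluct}}\label{app:fluct}

We take $\Omega$ from Lemma \ref{lem:good}; the rest is deterministic. Let $\Lambda$ multiply the $i$th block by $\lambda_i$, so that $\Lambda g=T_\zeta^*E$. Primes mark quantities formed from $(\zeta',\omega')$. Directly from the definitions,
\begin{align}
Z-Z'&=T_{(u',v)}\Lambda(\zeta-\zeta'),\label{eq:secant}\\
\|((T_\zeta-T_{\zeta'})^*X)_i\|_2&\le\|X_i\|\,\|\zeta_i-\zeta_i'\|_2 .\label{eq:Tdiff}
\end{align}
The constraints on $u$ in \eqref{eq:norm} do not involve the data. The mixed point $(u',v)$ therefore lies in $2\cR(\omega)$.

\emph{1) Bounds in the region.} Let $\zeta,\zeta''\in2\cR(\omega)$. By \eqref{eq:norm} and \eqref{G1},
\begin{equation}\label{eq:flat}
|a_{ij}^*\hx_i|\lesssim\sqrt\ell,\qquad|b_j^*\hh_i|+\|b_j^*D_i\|_2\lesssim\mu/\sqrt m .
\end{equation}
Let $S_j=(b_ja_{ij}^*)_i$, so that $\cM^*r=\sum_jr_jS_j$. From \eqref{eq:flat} and $\|a_{ij}\|_2\lesssim\sqrt{K\ell}$, we get for all $\tau\in\C$ and all $\tilde\zeta$
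\begin{equation}\label{eq:row}
\|T_\zeta^*(\tau S_j)\|_2\lesssim\varrho|\tau|\qquad\text{and, by duality,}\qquad\|\cM T_\zeta\tilde\zeta\|_\infty\lesssim\varrho\|\tilde\zeta\|_2 .
\end{equation}
Next, $(T_\zeta-T_0)(\tilde u,\tilde v)=(\tilde u_iv_i^*+u_i\tilde v_i^*)_i$. By \eqref{eq:norm} and \eqref{G5},
\begin{equation}\label{eq:pert}
\|\cM(\tilde u_iv_i^*)_i\|_2\le\sum_i\|A_iv_i\|_\infty\|\tilde u_i\|_2\lesssim\eps\ell\,\|\tilde u\|_2,\qquad
\|\cM(u_i\tilde v_i^*)_i\|_2\lesssim\frac{\eps}{\sqrt s}\,\|\tilde v\|_2 .
\end{equation}
Thus $T_\zeta-T_0$ and $\cM(T_\zeta-T_0)$ both have norm $O(\eps\ell)$. With \eqref{G3}, this gives
\begin{equation}\label{eq:iso}
\|T_\zeta\|+\|\cM T_\zeta\|\lesssim1,\qquad\|T_\zeta^*(\cM^*\cM-I)T_{\zeta''}\|\lesssim\eps\ell .
\end{equation}
We also claim that
\begin{equation}\label{eq:rE}
\|r\|_\infty\lesssim L,\qquad\|E_i\|\lesssim\sqrt{s\ell}\,\delta\le\eps\ell\lambda_i .
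\end{equation}
For $\theta=0$ this follows from \eqref{G1} and \eqref{G2}. For $\theta=1$ we have $-D_i=\lambda_i(u_i\hx_i^*+p_iv_i^*)$, so
\[
\|\cM D\|_\infty\lesssim\sqrt\ell\sum_i\|Bu_i\|_\infty+\frac{\mu}{\sqrt m}\sum_i\|A_iv_i\|_\infty\lesssim L .
\]
Moreover $\|\cM D\|_2\lesssim\sqrt s\,\delta$, by \eqref{eq:secant} with $\zeta'=0$ and \eqref{eq:iso}. Now \eqref{G1} bounds $r=\cM D+e$, while \eqref{G4}, \eqref{G2} and $\|D_i\|\lesssim\delta$ bound $E_i=\cA_i(\cM D)+\cA_i(e)-D_i$.

\emph{2) Proof of \eqref{eq:gsize}.} For $\theta=0$, \eqref{G2} gives $\lambda_i\|g_i\|_2\lesssim\delta/\sqrt\ell$. For $\theta=1$, write $-D=T_0\Lambda\zeta+W$ with $W=(\lambda_iu_iv_i^*)_i$. Then
\[
\Lambda g=(T_\zeta-T_0)^*E+T_0^*\cM^*e-T_0^*(\cM^*\cM-I)T_0\Lambda\zeta-T_0^*(\cM^*\cM-I)W .
\]
The $i$th block of the first term has norm $O(\eps\ell\delta)$, by \eqref{eq:Tdiff} and \eqref{eq:rE}. That of the second has norm $O(\delta/\sqrt\ell)$, by \eqref{G2}. The whole third term has norm $O(\varrho\sqrt s\,\delta)=O(\eps\delta)$, by \eqref{G3}. By \eqref{eq:iso} and the second bound in \eqref{eq:pert}, the fourth has norm $\lesssim\|\cM W\|_2+\|W\|_2\lesssim\eps\|\zeta\|_\lambda/\sqrt s\le\eps\delta$. The sum of these four bounds is at most $\delta/16$.

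\emph{3) Proof of \eqref{eq:gLip}.} Put $\Delta=\|\zeta-\zeta'\|_\lambda$, and let $\tilde r=\cM D'+e$ be the vector $r$ formed from $\zeta'$ and the data $\omega$. Since $r-\tilde r=\cM(D-D')$,
\[
\Lambda(g-g')=(T_\zeta-T_{\zeta'})^*E'+T_\zeta^*(\cM^*\cM-I)(D-D')+R,\qquad R=T_\zeta^*(\cM^*\tilde r-\cM'^*r').
\]
The first term has norm $O(\eps\ell\Delta)$ by \eqref{eq:Tdiff} and \eqref{eq:rE}. So does the second, by \eqref{eq:secant} and \eqref{eq:iso}. It remains to show that $\|R\|_2\lesssim\dd(\omega,\omega')+\eps\Delta$.

For arbitrary $\omega,\omega'\in\Omega$, write $R=T_\zeta^*\cM^*(\tilde r-r')+T_\zeta^*\big(B^*\diag(r')(A_i-A_i')\big)_i$. By \eqref{eq:flat},
\[
|\tilde r_j-r_j'|\le\sum_i\|b_j^*D_i'\|_2\|a_{ij}-a_{ij}'\|_2+|e_j-e_j'|\lesssim L\|\omega_j-\omega_j'\|_2 .
\]
With \eqref{eq:iso} and $\|r'\|_\infty\lesssim L$, this gives $\|R\|_2\lesssim L\|\omega-\omega'\|_2$.

If the data differ only in sample $j$, the other samples cancel, and
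\[
R=T_\zeta^*(\tilde r_jS_j)-T_{\zeta'}^*(r_j'S_j')-(T_\zeta-T_{\zeta'})^*(r_j'S_j').
\]
Here $|r_j'|\lesssim L$ and $|\tilde r_j|\le|r_j|+\|\cM(D-D')\|_2\lesssim L+\Delta$. By \eqref{eq:row} and \eqref{eq:Tdiff},
\[
\|R\|_2\lesssim\varrho(L+\Delta)+L\sqrt{K\ell}\,\kappa^2\Delta\lesssim L\varrho+\eps\Delta .
\]
This completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:incoh}}\label{app:incoh}

Write $g(\omega)=g(\zeta(\omega),\omega)$. By \eqref{eq:gsize}, \eqref{eq:gLip} and stability, for $\omega,\omega'\in G$,
\begin{equation}\label{eq:gi}
\|g_i(\omega)\|_2\le\eps/\sqrt s,\qquad\|g_i(\omega)-g_i(\omega')\|_2\lesssim\kappa^2\dd(\omega,\omega').
\end{equation}
The first entry of \eqref{eq:norm} at $g$ is at most $1/16$, by \eqref{eq:gsize}. We bound the other two outside $2sm$ negligible events, whose total probability is at most $m^{-\gamma-3}$.

\emph{1) Incoherence with $a_{ij}$.} Fix $i$ and $j$, and fix all samples except the $j$th. If no value of $\omega_j$ puts $\omega$ in $G$, there is nothing to prove. Otherwise choose one such value, and call the resulting data $\omega'$. For every $\omega_j$ with $\omega\in G$, \eqref{eq:gi} gives
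\[
|a_{ij}^*Q_i\psi_i(\omega)|\le|a_{ij}^*Q_i\psi_i(\omega')|+O(\sqrt{K\ell}\,\kappa^2L\varrho).
\]
The last term is $O(\varrho\eps/\sqrt s)$. The vector $\psi_i(\omega')$ is fixed, so $a_{ij}^*Q_i\psi_i(\omega')$ is a centered Gaussian with variance at most $\eps^2/s$. By Fubini's theorem, $|a_{ij}^*Q_i\psi_i|\lesssim\eps\sqrt{\ell/s}$ on $G$ outside a negligible event. The second entry of \eqref{eq:norm} is thus $O(\ell^{-1/2})\le1/16$.

\emph{2) Incoherence with $b_l$.} Fix $i$ and $l$, and let $X=b_l^*\phi_i$. By \eqref{eq:gi}, $X$ is $O(\kappa^2L\sqrt{K/m})$-Lipschitz on $G$. Lemma \ref{lem:conc} gives, outside a negligible event,
\begin{equation}\label{eq:dev}
|X-\E[X\mid G]|\lesssim\kappa^2\delta/\sqrt m=\eps/\sqrt{sm}.
\end{equation}
To bound the mean, use $\sum_jb_jb_j^*=I$ to write
\begin{equation}\label{eq:X}
X=\frac1{\lambda_i}\sum_jb_l^*b_j\,\xi_j,\qquad\xi_j=r_j\,a_{ij}^*\hx_i-b_j^*D_i\hx_i .
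\end{equation}
Fix $j$, and obtain $\omega'$ from $\omega$ by replacing $\omega_j$ with an independent copy. When $\omega'\in G$, let $\zeta'=\zeta(\omega')$ and
\[
\tilde r_j=\sum_kb_j^*D_k'a_{kj}+e_j,\qquad\tilde\xi_j=\tilde r_j\,a_{ij}^*\hx_i'-b_j^*D_i'\hx_i' .
\]
Set $\xi_j=0$ when $\omega\notin G$, and $\tilde\xi_j=0$ when $\omega'\notin G$. Since $\omega_j$ is independent of $\omega'$, we have $\E\tilde\xi_j=0$.

Suppose that both $\omega$ and $\omega'$ lie in $G$. Stability gives $\Delta=\|\zeta-\zeta'\|_\lambda\lesssim L\varrho$. Then $|a_{ij}^*(\hx_i-\hx_i')|\lesssim\sqrt{K\ell}\,\kappa^2\Delta\lesssim1$, so $|a_{ij}^*\hx_i'|\lesssim\sqrt\ell$. Also $|r_j-\tilde r_j|\lesssim\varrho\Delta$, by \eqref{eq:secant} and \eqref{eq:row}. Finally, $D_i\hx_i=\lambda_i(p_i-\theta\|\hx_i\|_2^2\hh_i)$ differs from $D_i'\hx_i'$ by $O(\Delta)$. Since $|r_j|\lesssim L$,
\[
|\xi_j-\tilde\xi_j|\lesssim\big(L\sqrt{K\ell}\,\kappa^2+\varrho\sqrt\ell+\sqrt{K/m}\big)\Delta\lesssim\kappa^2\delta L\varrho .
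\]
The complementary event has probability at most $2m^{-\gamma}$. By \eqref{eq:flat} and \eqref{eq:rE} we have $|\xi_j|\lesssim L\sqrt\ell$, and by \eqref{eq:flat} and independence $\E|\tilde\xi_j|^2\lesssim L^2$. By Cauchy--Schwarz, that event contributes $O(L\sqrt\ell\,m^{-\gamma/2})$ to $\E|\xi_j-\tilde\xi_j|$, which is at most $L/m\le\delta L\varrho$. Hence
\[
|\E\xi_j|\lesssim\kappa^2\delta L\varrho=\kappa^2\delta^2\mu\sqrt{s/m}.
\]
Summing a geometric series gives $|b_l^*b_j|\le1/(m|\sin(\pi(j-l)/m)|)$ for $j\ne l$. Thus $\sum_j|b_l^*b_j|\lesssim\ell$, and \eqref{eq:X} yields
\[
|\E[X\mid G]|\lesssim\ell\kappa^4\delta^2\mu\sqrt{s/m}=\eps^2\ell\,\mu/\sqrt{sm}.
\]
Together with \eqref{eq:dev}, this gives $\|B\phi_i\|_\infty\lesssim\eps\mu/\sqrt{sm}$ for every $i$. The third entry of \eqref{eq:norm} is therefore $O(\eps)\le1/16$. \hfill$\square$

\end{document}
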